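\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\cX{{\mathcal X}}
\def\cP{{\mathcal P}}
\def\one{{\mathbf 1}}

\begin{document}

\centerline{\Large Graphical constructions which preserve}
\centerline{\Large the multiclass $M/M/1$ measures}

\vskip1truecm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
We consider continuous-time particle systems on $\{0,1\}^\Z$ given by a translation-invariant graphical construction, in which each Poisson bell applies a map preserving the order of configurations and the number of particles. A bell may move many particles and its range may be unbounded; we assume that the range has finite mean. Ferrari and Martin showed that two such systems, the totally asymmetric simple exclusion process (TASEP) and the discrete Hammersley-Aldous-Diaconis process (HAD), have the same multiclass invariant measures, given by $M/M/1$ queues in tandem. We strengthen their theorem to a characterization. If just one two-class queueing measure is invariant, in the generator sense, then every bell acts as in the TASEP, the HAD process, or the long range exclusion process obtained from HAD by exchanging particles with holes and left with right. All the queueing measures, with any number of classes, are then invariant in the same sense. In particular the TASEP is the only example of bounded range.

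\paragraph{\bf MSC-class} 60K35 82C22 90B22

\section{Introduction}

Several copies of a particle system, driven by the same Poisson bells and started from ordered configurations, form a \emph{multiclass process}. This is Liggett's basic coupling \cite{L76}, and its invariant measures describe the microscopic structure of shocks \cite{DJLS,FFK}. They are seldom explicit, even when the one-class system has product invariant measures. This paper concerns the best known explicit family, and the set of dynamics which preserve it.

The state-space is $\cX=\{0,1\}^\Z$, with $1$ for a particle and $0$ for a hole. Three processes will appear, and each is described by the effect of a bell at the origin.
\begin{itemize}
\item In the TASEP the bell applies the map $A$, which moves a particle from site $1$ to site $0$ if site $0$ is empty.
\item In the discrete HAD process it applies the map $H$, which moves the last particle in $(-\infty,0]$ to the origin.
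\item In the totally asymmetric \emph{long range exclusion process} (LREP), or PushTASEP, it applies the map $H^*$, which moves the first hole in $[0,\infty)$ to the origin.
\end{itemize}

The two-class invariant measure of the TASEP was found by Derrida, Janowsky, Lebowitz and Speer \cite{DJLS}, and was described in other ways in \cite{FFK,Angel}. For any number of classes, Ferrari and Martin \cite{FM07} constructed the invariant measures $\mu$ from queues in tandem. In \cite{FM05} they used dual points to show that the same measures are invariant for the HAD process, and noted the relation with the LREP. They also observed that $\mu$ is invariant for certain discrete-time TASEPs (see also \cite{MS}), but not for the partially asymmetric exclusion process (ASEP).

Later work has found further sufficient conditions. The multiclass ASEP has its own matrix product and queueing measures \cite{PEM,Martin}. On a ring these are shared by a deformation of the PushTASEP \cite{AMW}, and the two generators come from one family of commuting transfer matrices \cite{AK}; see also \cite{ANP,AM}. Conditions on the rates which are also necessary are known when the prescribed invariant measure is product or Markov \cite{FGS,FreM}. We know of no earlier classification for the measures $\mu$.

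We give one for translation-invariant graphical constructions in continuous time. A bell may apply any order-preserving map which inspects finitely many sites and rearranges the particles there. There may be infinitely many types of bell, but the radius of the inspected region must have finite mean. Invariance is understood in the generator sense \eqref{inv}. Theorem \ref{main} says that if the two-class measure $\mu$ is invariant \emph{for a single pair of densities}, then each bell applies a translate of $A$, $H$ or $H^*$. It follows that $\mu$ is invariant for all densities and any number of classes.

The proof compares the probability flux into and out of some very unlikely patterns. A run of $m$ holes builds up a queue, which has to be emptied before a second-class particle can appear. For this reason, each first-class particle placed before the next second-class particle increases the weight of a pattern by a factor of order $m$. The pattern is destroyed at a rate of order at most $m$. This leaves a bell very little freedom to exchange the two classes.

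In Section \ref{smeas} we recall the measures $\mu$. In Section \ref{sgraph} we state the theorem and show that only three kinds of bell can occur. Two kinds are identified with $H$ and $H^*$ in Section \ref{shad}, and the third with $A$ in Section \ref{stasep}. Section \ref{sother} gives examples showing the role of the hypotheses.

\section{Multiclass invariant measures}\label{smeas}

\subsection{The queueing construction}

Let $\nu^\rho$ be Bernoulli product measure of density $\rho$. Fix $0<\rho^1<\dots<\rho^n<1$ and take independent configurations $\alpha^k$ with laws $\nu^{\rho^k}$. Write $D(\alpha,\alpha')$ for the departure process of the stationary discrete-time queue with arrivals $\alpha$ and potential services $\alpha'$; a customer may leave at the time of its arrival. Put
\[
\eta^k=D(\cdots D(D(\alpha^k,\alpha^{k+1}),\alpha^{k+2})\cdots,\alpha^n),\qquad \eta^n=\alpha^n .
\]
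Then $\eta^1\le\dots\le\eta^n$, and $\eta^k$ has law $\nu^{\rho^k}$ \cite[Section 2]{FM05}. We call $\mu_{\rho^1,\dots,\rho^n}$ the law of $(\eta^1,\dots,\eta^n)$. We identify an ordered $n$-tuple with the multiclass configuration in which a particle has class $k$ if it first appears in $\eta^k$.

We use two known results.
\begin{itemize}
\item[(K1)] $\mu_{\rho^1,\dots,\rho^n}$ is stationary for the multiclass HAD process and for the multiclass TASEP \cite[Sections 3 and 4]{FM05}, \cite{FM07}.
\item[(K2)] The multiclass TASEP has only one translation-invariant stationary measure with marginals $\nu^{\rho^1},\dots,\nu^{\rho^n}$ \cite[Theorem 2.1]{AAV}.
\end{itemize}
Let $\eta^*(x)=1-\eta(-x)$. The map $(\eta^1,\dots,\eta^n)\mapsto((\eta^n)^*,\dots,(\eta^1)^*)$ is a symmetry of the multiclass TASEP. So by (K2),
\begin{equation}\label{sym}
\text{this map takes }\ \mu_{\rho^1,\dots,\rho^n}\ \text{ to }\ \mu_{1-\rho^n,\dots,1-\rho^1}.
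\end{equation}

\subsection{The case $n=2$}

We write two-class configurations with the letters $1$ (first class), $2$ (second class) and $0$ (hole). In the queue these mean a departure, an unused service and no service. A \emph{word} is a configuration on a finite interval, and $0^m$, $1^m$, $2^m$ denote runs of $m$ equal letters. The symmetry $*$ reverses a word and exchanges $0$ with $1$.

For a word $\tau$ in the letters $0,1$, let $w(\tau)$ count the words $\tau'$ in these letters, with the same length and the same number of $1$s, such that each initial segment of $\tau'$ has at least as many $1$s as the corresponding segment of $\tau$. The $2$s cut a general word $\xi$ into blocks, possibly empty. Let $W(\xi)$ be the product of the values of $w$ on these blocks. The following description is known \cite{DJLS,FFK,Angel,FM07}.

\begin{propos}\label{weights}
Let $\mu=\mu_{\rho^1,\rho^2}$. Given that a site carries a $2$, the configurations on its two sides are independent. If $\xi$ has $n_i$ letters $i$, the cylinder set of the word $2\xi2$ has probability
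\[
\mu[2\xi2]=(\rho^2-\rho^1)\,z_0^{n_0}z_1^{n_1}z_2^{n_2+1}\,W(\xi),
\]
where $z_0=(1-\rho^1)(1-\rho^2)$, $z_1=\rho^1\rho^2$ and $z_2=(1-\rho^1)\rho^2$.
\end{propos}

\paragraph{\bf Proof}
After an unused service the queue is empty, which gives the independence. The output then continues with $\tau2$, where $\tau$ has no $2$, exactly when the services are $\tau1$ and the arrivals are $\tau'0$ for a word $\tau'$ counted by $w(\tau)$. Multiply over the blocks. \qed

\medskip
For a word $\xi$ containing a $2$, define
\[
a(\xi)=\#\{1\text{s before the first }2\},\qquad
a^*(\xi)=\#\{0\text{s after the last }2\},
\]
and let $V(\xi)$ be the product of the values of $w$ on all blocks except the first.

If $\tau$ has $k$ particles then $\binom mk\le w(0^m\tau)\le\binom{m+|\tau|}k$. Also $w\ge1$ and $w(\tau^*)=w(\tau)$. Hence, for fixed $\xi$ containing a $2$,
\begin{align}
W(0^m\xi)&\sim \frac{m^{a(\xi)}}{a(\xi)!}\,V(\xi)&&\text{as }m\to\infty,\label{asy1}\\
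W(0^m\xi1^{l})&\asymp m^{a(\xi)}\,l^{a^*(\xi)}&&\text{uniformly in }m,l\ge1.\label{asy2}
\end{align}
Finally, decomposing according to the position of the first particle of $\tau'$ gives, for any word $\xi$,
\begin{equation}\label{rec}
W(0^g1\xi)=\sum_{s=0}^g W(0^s\xi).
\end{equation}

\section{Graphical constructions}\label{sgraph}

\paragraph{\bf Rules}
A \emph{rule} is a map $F:U_F\to\cX$, defined on a dense open set $U_F\subset\cX$, with the following properties.
\begin{itemize}
\item[(R1)] If $\eta\le\zeta$ are in $U_F$, then $F\eta\le F\zeta$.
\item[(R2)] Each $\eta\in U_F$ has a \emph{window}. This is a finite interval $I$ such that $F\eta-\eta$ vanishes outside $I$ and has sum zero, and such that every $\zeta$ agreeing with $\eta$ on $I$ lies in $U_F$ and satisfies $F\zeta-\zeta=F\eta-\eta$.
\end{itemize}
The maps $A$, $H$ and $H^*$ are rules. We allow $U_F\ne\cX$ because $H\eta$ is undefined when $\eta$ has no particle in $(-\infty,0]$.

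By Baire's theorem there is a configuration $\beta$, with infinitely many particles and holes in both directions, all of whose finite modifications lie in $U_F$. We always take the domain maximal: if $F\zeta-\zeta$ is constant on the intersection of $U_F$ with a cylinder set, we extend $F$ to the cylinder set by the same formula. Property (R1) survives, as one sees by replacing $\eta$ and $\zeta$ by $\beta$ outside a common window.

The \emph{radius} $r_F(\eta)$ is the least $r$ such that $[-r,r]$ is a window for $\eta$, with $r_F=\infty$ off $U_F$. We write $F_x$ for $F$ translated by $x$, and $F^*\eta=(F\eta^*)^*$. This agrees with the notation $H^*$ above.

\paragraph{\bf Systems}
A \emph{system} is a finite measure $c$ on the set of rules other than the identity. (The $\sigma$-field is generated by the events that a given interval is a window for a given word, with a given image.) Bells of type $F$ ring at each site $x$ at rate $c(dF)$, and apply $F_x$ to every marginal. The multiclass generator is
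\[
Lf(\eta^1,\dots,\eta^n)=\sum_{x\in\Z}\int c(dF)\,
\big[f(F_x\eta^1,\dots,F_x\eta^n)-f(\eta^1,\dots,\eta^n)\big].
\]
The system has \emph{finite mean range} at density $\rho$ if
\begin{equation}\label{mom}
\int c(dF)\int r_F\,d\nu^\rho<\infty .
\end{equation}
If this holds at $\rho^1,\dots,\rho^n$ and $f$ is local, the expression for $Lf$ converges absolutely in $L^1(\mu)$, where $\mu=\mu_{\rho^1,\dots,\rho^n}$. We then call $\mu$ \emph{invariant} if
\begin{equation}\label{inv}
\int Lf\,d\mu=0\qquad\text{for all local }f.
\end{equation}
If there is a stationary process with marginal $\mu$, driven by the bells and with future bells independent of the past, then \eqref{inv} holds. Indeed, the process enters and leaves each cylinder set at the same mean rate. For bounded range, \eqref{inv} is equivalent to stationarity \cite[Chapter I]{L85}. For unbounded range we work only with \eqref{inv}, and do not construct the processes.

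\begin{thm}\label{main}
Let $0<\rho^1<\rho^2<1$, and let $c$ be a system with finite mean range at $\rho^1$ and $\rho^2$. The following are equivalent.
\begin{itemize}
\item[(i)] The two-class measure $\mu_{\rho^1,\rho^2}$ is invariant.
\item[(ii)] The measure $c$ is concentrated on the translates of $A$, $H$ and $H^*$. In particular $L$ is a nonnegative combination of the TASEP, HAD and LREP generators.
\item[(iii)] For every $n$ and all $0<\lambda^1<\dots<\lambda^n<1$, the measure $\mu_{\lambda^1,\dots,\lambda^n}$ is invariant.
\end{itemize}
\end{thm}

\paragraph{\bf Proof}
Assume (ii). Then \eqref{mom} says only that the sizes of the translations have finite mean, so it holds at every density. The measures in (iii) are invariant for $A$ and $H$ by (K1), and for $H^*$ by \eqref{sym}. Since \eqref{inv} is linear in $L$, we get (iii). Clearly (iii) implies (i).

The new implication is from (i) to (ii), and it has three steps.

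1) Almost every rule is \emph{local}, \emph{pulling} or \emph{pushing}, in a sense defined below.

2) The pulling and pushing rules are translates of $H$ and $H^*$.

3) The local rules are translates of $A$.

\noindent These are Propositions \ref{normal}, \ref{isH} and \ref{isA}. \qed

\medskip
Until the end of Section \ref{stasep} we assume (i), and write $\mu=\mu_{\rho^1,\rho^2}$, $\rho=\rho^1$ and $\nu=\nu^{\rho}$. By \eqref{sym}, the image of $c$ under $F\mapsto F^*$ satisfies the same assumptions at the densities $1-\rho^2<1-\rho^1$. So every statement we prove has a mirror image.

\paragraph{\bf Currents}
Let $\delta_x$ be the configuration with a single particle at $x$, and let
\[
J_y(\eta)=J^F_y(\eta)=\sum_{z\le y}(F\eta-\eta)(z)
\]
be the net leftward current across the bond $(y,y+1)$. Suppose that $\eta$ and $\eta+\delta_x$ lie in $U_F$. By (R1) and (R2), $F(\eta+\delta_x)=F\eta+\delta_{x'}$ for a single site $x'$. This has two consequences.
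\begin{itemize}
\item[(C1)] $J_y(\eta+\delta_x)-J_y(\eta)=\one\{x'\le y\}-\one\{x\le y\}$. So changing one site changes $J_y$ by at most $1$. Moreover $J_y$ cannot increase when a particle is added in $(-\infty,y]$ or removed from $(y,\infty)$.
\item[(C2)] If $F$ leaves site $x$ unchanged in both $\eta$ and $\eta+\delta_x$, then $x'=x$, and $F$ makes the same changes to the two configurations.
\end{itemize}

\subsection{A flux inequality}

Let $\xi'$ be a two-class word on an interval $\Lambda$. We say that $F_x$ \emph{acts on} $\xi'$ if $\Lambda$ is a window of $F_x$ for both marginals of $\xi'$. The result is a word $\xi$ on $\Lambda$ with the same letter counts, and we call $(F,x,\xi')$ a \emph{move} into $\xi$. Let $c(\xi',\xi)$ be the total rate of the moves from $\xi'$ into $\xi$. Put
\[
e(\xi)=\sum_{x\in\Lambda}c\{F:\ F_x\text{ does not act on }\xi,\text{ or acts and changes it}\}.
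\]
Then $e(\xi)\le\|c\|\,|\Lambda|$, where $\|c\|$ is the total mass of $c$.

\begin{propos}\label{flux}
There is a constant $K$ such that, for every word $\xi$,
\begin{equation}\label{fluxeq}
\sum_{\xi'\ne\xi}c(\xi',\xi)\,W(\xi')\le\big(e(\xi)+K\big)\,W(\xi).
\end{equation}
\end{propos}

\paragraph{\bf Proof}
By \eqref{inv}, the flux into the cylinder set $[2\xi2]$ equals the flux out of it. The flux in is at least $\sum_{\xi'\neq\xi}c(\xi',\xi)\mu[2\xi'2]$.

Bells in $\Lambda$ and at the two adjacent sites contribute at most $(e(\xi)+2\|c\|)\mu[2\xi2]$ to the flux out. A bell at distance $d\ge1$ from the word $2\xi2$ can change it only if the radius is at least $d$ for one of the marginals. This event depends only on the sites within distance $d-1$ of the bell, which all lie beyond one of the outer $2$s. By the independence in Proposition \ref{weights}, its probability given $[2\xi2]$ is at most
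\[
(\rho^2-\rho^1)^{-1}\big(\nu^{\rho^1}(r_F\ge d)+\nu^{\rho^2}(r_F\ge d)\big).
\]
By \eqref{mom}, summing over $d$ and integrating over $F$ gives a finite constant independent of $\xi$. Finally, $\mu[2\xi'2]/\mu[2\xi2]=W(\xi')/W(\xi)$. \qed

\medskip
For a move from a word $\xi'$ containing a $2$ into $\xi$, put $\Delta a=a(\xi)-a(\xi')$ and $\Delta a^*=a^*(\xi)-a^*(\xi')$. These do not change when the words are extended by $0$s and $1$s. So they also make sense for an ordered pair of distinct configurations in $U_F$ which differ at finitely many sites.

\begin{propos}\label{bounds}
For $c$-almost every $F$, each move of $F$ from a word containing a $2$ satisfies
\begin{equation}\label{B}
\Delta a\ge-1,\qquad \Delta a^*\ge-1,\qquad \Delta a+\Delta a^*\ge-1 .
\end{equation}
\end{propos}

\paragraph{\bf Proof}
There are countably many pairs of words, so it suffices to consider $\xi'\neq\xi$ with $c(\xi',\xi)>0$. The rate from $0^m\xi'1^l$ into $0^m\xi1^l$ is at least $c(\xi',\xi)$. By \eqref{fluxeq} and \eqref{asy2}, there is a constant $C$ with
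\[
m^{-\Delta a}\,l^{-\Delta a^*}\le C(m+l)\qquad\text{for all }m,l\ge1 .
\]
Take in turn $l=1$, $m=1$ and $m=l$. \qed

\medskip
We will often use $a^*$ in the following way.
\begin{itemize}
\item[(C3)] Suppose that all holes of $\xi'$ come after its last $2$, and that $\Delta a^*\ge0$. Then the same is true of $\xi$. So the $2$s of $\xi$ fill the leftmost sites not occupied by $1$s.
\end{itemize}

\subsection{Three kinds of rule}

\begin{propos}\label{normal}
Let $F$ satisfy \eqref{B}. Then there are an integer $R=R_F$ and functions $\Phi,p,q$ of the word $\sigma=\eta|_{[-R,R]}$, with $p,q\in\{0,1\}$, such that $F$ acts as follows. It replaces $\sigma$ by $\Phi(\sigma)$, removes the last particle to the left of $-R$ if $p(\sigma)=1$, and fills the first hole to the right of $R$ if $q(\sigma)=1$. We have $p(\sigma)=0$ if $\sigma(-R)=1$, and $q(\sigma)=0$ if $\sigma(R)=0$. Moreover $F$ is of one of three kinds:
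\begin{itemize}
\item \emph{local}: $p\equiv q\equiv0$;
\item \emph{pulling}: $p(0^{2R+1})=1$ and $q\equiv0$;
\item \emph{pushing}: $q(1^{2R+1})=1$ and $p\equiv0$.
\end{itemize}
\end{propos}

\paragraph{\bf Proof}
Since $F\eta-\eta$ is locally constant, it suffices to consider the finite modifications of $\beta$, which are dense. Let $I=[-r,r]$ be a window for $\beta$, and put $N=|I|$ and $R_0=r+2N+2$. Configurations agreeing with $\beta$ on $I$ have $|J_y|\le N$ for all $y$. By (C1), all configurations have $|J_y|\le2N$.

We first claim that if $\eta=1$ on $[-R_0,-r)$, then $F\eta=\eta$ on $(-\infty,-R_0)$. This is true when $\eta=\beta$ on $I$. Change the sites of $I$ one at a time. At each step we have a pair $\eta$, $\eta+\delta_x$ with $x\in I$, whose images differ at one site $x'$. If $x'<-R_0$, this pair has
\[
\Delta a=J_{x'}(\eta)-\sum_{x'<y<x}\eta(y)\le2N-(2N+2)=-2,
\]
contrary to \eqref{B}. This proves the claim.

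For general $\eta$, let $\eta^+$ be obtained by filling $[-R_0,-r)$. On $(-\infty,-R_0)$ we have $F\eta\le F\eta^+=\eta$, so $F$ can only remove particles there. Suppose it removes the particle at $y<-R_0$, and that $\eta$ has another particle in $(y,-R_0)$. In the pair $(\eta,\eta^+)$ both particles are $1$s and precede the first $2$. In the image, $y$ carries a $2$, and there are no new $1$s to its left. So $\Delta a\le-2$, which is impossible. Hence the only site of $(-\infty,-R_0)$ that $F$ can change is that of the last particle, say $-R_0-s$. By symmetry, the only site of $(R_0,\infty)$ that it can change is that of the first hole, say $R_0+t$.

By (C2), the sites beyond these two have no influence on the changes made. Fix the word on $[-R_0,R_0]$, and let $p(s,t)$ and $q(s,t)$ indicate whether the particle is removed and whether the hole is filled. We pass from $s+1$ to $s$ by adding a particle at $-R_0-s$, so $q(s,t)\ge q(s+1,t)$ by (R1). If $p(s+1,t)=1$, then the two images differ at $-R_0-s-1$, and therefore nowhere else; so $p(s,t)=1$. Thus $p$ and $q$ are nonincreasing in $s$, and by symmetry also in $t$.

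A subset of $\N^2$ has finitely many minimal elements. Applying this to the zero sets of $p$ and $q$, we find $M\geq1$ such that $p$ and $q$ depend only on $(s\wedge M,t\wedge M)$. If a unit change of $s$ or $t$ leaves $p$ and $q$ unchanged, then the two images on $[-R_0,R_0]$ are ordered and have the same number of particles, so they are equal. Hence this image too depends only on $(s\wedge M,t\wedge M)$. Choose one $M$ for all words on $[-R_0,R_0]$ and put $R=R_0+M$. Then $F$ has the stated form.

By (R1), $p$ is nonincreasing and $q$ is nondecreasing in $\sigma$. So it remains to exclude $p(0^{2R+1})=q(1^{2R+1})=1$. In that case $F$ would take the word $1\,2^{2R+1}\,0$ to a word beginning and ending with $2$. This gives $\Delta a=\Delta a^*=-1$, contrary to \eqref{B}. \qed

\medskip
We call $[-R,R]$ a \emph{core} of $F$; any larger interval can also serve as a core. As the domain is maximal, an interval which contains the core and all changed sites is a window.

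There are only countably many rules of this form. So $c$ is a sum of atoms, and from now on we consider only rules with rate $c_F>0$.

If $F$ is pulling, then $\Phi(0^{2R+1})$ has a single particle, at $j$ say. By (R1), $F\eta(j)=1$ for every $\eta$. So $j$ belongs to every window, and $|j|\le r_F$. Replacing $F$ by $F_{-j}$ does not change $L$, and at most doubles the mean radius. We may therefore assume that $F\eta(0)=1$ for all pulling rules, and likewise that $F\eta(0)=0$ for all pushing rules.

\section{Discrete HAD}\label{shad}

Let $\cP$ be the set of pulling rules, and let $\kappa=\sum_{F\in\cP}c_F$. We first bound the flux carried by moves with $\Delta a=-1$. We then show that certain moves of the pulling rules already attain the bound, so that there can be no others.

\subsection{Moves which decrease $a$}

\begin{propos}\label{sharp}
For every word $\xi$ containing a $2$,
\begin{equation}\label{T}
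\sum_{\xi':\,a(\xi')=a(\xi)+1}c(\xi',\xi)\,V(\xi')\le\kappa\,V(\xi).
\end{equation}
\end{propos}

\paragraph{\bf Proof}
Call the left side $T$, and put $k=a(\xi)+1$. We apply \eqref{fluxeq} to $\chi=0^m\,1\,0^M\xi$, with $M$ fixed and $m\to\infty$.

If a rule is not pulling and its core lies inside the run $0^m$, then it acts on $\chi$ without changing it. By dominated convergence, $e(\chi)\le\kappa m+o(m)$. So by \eqref{asy1} the right side of \eqref{fluxeq} is at most
\[
\big((k+1)\kappa V(\xi)+o(1)\big)\frac{m^{k+1}}{(k+1)!}.
\]

On the left side we keep two disjoint families of words. The words $0^m10^M\xi'$ with $a(\xi')=k$ contribute at least $(T+o(1))\,m^{k+1}/(k+1)!$.

The second family is $\chi_s=0^s\,1\,0^{m+M-s}\xi$, for $0\le s<m-M$. Place a pulling rule with $R_F\le M$ at the site of the first $1$ of $\chi$. In $\chi_s$ its core is empty, so it takes $\chi_s$ to $\chi$. Let $\kappa_M$ be the total rate of these rules. By \eqref{rec} and \eqref{asy1},
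\[
\sum_{s=0}^{m-M-1}W(\chi_s)=\sum_{t=0}^{m+M}(t-2M)^+\,W(0^t\xi)
\sim k\,V(\xi)\frac{m^{k+1}}{(k+1)!}.
\]
Altogether $T+k\kappa_MV(\xi)\le(k+1)\kappa V(\xi)$. Now let $M\to\infty$. \qed

\medskip
Let $g(\eta)$ be the number of consecutive holes immediately to the left of the origin. We use the same notation for words.

\begin{propos}\label{mean}
For every $x\in\Z$,
\begin{equation}\label{meaneq}
\sum_{F\in\cP}c_F\int\big(J_x^F-J_x^H\big)\,d\nu=0 .
\end{equation}
Each $F\in\cP$ has $J^F_x\ge-1$ for $x<0$, and $J^F_x\equiv0$ for $x\ge0$. In particular it neither changes nor depends on the sites of $(0,\infty)$.
\end{propos}

\paragraph{\bf Proof}
Take $\tau\in\{0,1\}^{[-M,M]}$ with $\tau(0)=1$. Form a word $\xi$ on $[-M-1,M]$ with a $1$ at the origin, and with $2$s at $-M-1$ and at the other particles of $\tau$. Then $a(\xi)=0$ and $V(\xi)=g(\tau)+1$.

Suppose that $F\in\cP$ takes $\tau'$ to $\tau$, where $\tau'$ has a particle in $[-M,-R_F)$. Form $\xi'$ with a $1$ at $-M-1$ and $2$s at all the particles of $\tau'$. The single first-class particle is pulled to the origin, so $F$ takes $\xi'$ to $\xi$. Also $a(\xi')=1$ and $V(\xi')=1$. By \eqref{T}, the sum of $c_F$ over all such pairs $(F,\tau')$ is at most $\kappa(g(\tau)+1)$.

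Let $f\ge0$ be local. Multiply by $f(\tau)\nu[\tau]$, use $\nu[\tau]=\nu[\tau']$, sum over $\tau$, and let $M\to\infty$. We obtain
\[
\sum_{F\in\cP}c_F\int f(F\eta)\,d\nu\le\kappa\int f(\eta)\,\eta(0)\,(g(\eta)+1)\,d\nu=\kappa\int f(H\eta)\,d\nu .
\]
The equality holds because $\eta$ has $\eta(0)(g(\eta)+1)$ preimages under $H$, each a finite rearrangement of $\eta$. Taking both $f=\eta(x)$ and $f=1-\eta(x)$, we get equality for these functions. Hence the left side of \eqref{meaneq} does not depend on $x$. It tends to $0$ as $x\to\infty$, by \eqref{mom} and the bound $|J^F_x|\le(2r_F+1)\one\{r_F\ge|x|\}$. This proves \eqref{meaneq}.

Now fix $F\in\cP$ and $x$, and take a core with $R>|x|$. Consider the word on $[-R-1,R]$ with a $1$ at $-R-1$, $2$s on $[-R,x]$ and holes elsewhere. Its image has the $1$ at the origin and a $2$ at $-R-1$. So $\Delta a=-1$, and \eqref{B} gives $\Delta a^*\ge0$. By (C3), the $2$s of the image occupy $[-R-1,x]\setminus\{0\}$ if $x\ge0$, and $[-R-1,x-1]$ if $x<0$. The second marginal therefore has $J_x^F=0$ in the first case and $J_x^F=-1$ in the second. By (C1), this is the minimum value of $J^F_x$.

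For $x\ge0$ we have $J^H_x\equiv0$, so \eqref{meaneq} forces $J^F_x=0$ almost surely. Since $J_x^F$ is locally constant, it vanishes on all of $U_F$. The last statement follows from (C2). \qed

\medskip
Call a move $(F,x,\xi')$ \emph{regular} if $F\in\cP$, the first $2$ of $\xi'$ is at a site $y\le x$, and $\xi'$ has no $1$ in $[y,x]$.

\begin{propos}\label{regular}
Every move with $\Delta a=-1$ is regular. Consequently, local and pushing rules always have $\Delta a\ge0$, and local and pulling rules always have $\Delta a^*\ge0$.
\end{propos}

\paragraph{\bf Proof}
The second statement follows from the first and its mirror image. For the first, suppose that $(G,x,\xi_0')$ is a move into $\xi_0$ which has $\Delta a=-1$ and is not regular. Then $\xi_0$ has a $1$ after its first $2$. Translate so that the first such $1$ is at the origin, and write $\xi_0=\upsilon\,1\,\gamma$ accordingly. The $2$s of $\upsilon$ are its last $k$ particles, for some $k\ge1$. Put $v(s)=W(0^s\gamma)$, which grows at most polynomially.

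To a word $\tau\in\{0,1\}^{[-M,0]}$ with more than $k$ particles we associate the following two-class words.
\begin{itemize}
\item $\tau^\flat$: label the last $k$ particles $2$ and the others $1$, and append $\gamma$.
\item $\tau^\sharp$, defined when $\tau(0)=1$: label the last $k$ particles of $[-M,0)$ with $2$ and all others with $1$, and append $\gamma$.
\end{itemize}
Let $s(\tau)$ be the number of holes at the end of $\tau$. Using \eqref{rec},
\[
V(\tau^\flat)=v(s(\tau)),\qquad V(\tau^\sharp)=\sum_{s=0}^{g(\tau)}v(s).
\]

For $F\in\cP$, let $B_F$ be the set of words $\tau'$ on $[-M,0]$ with more than $k$ particles in $[-M,-R_F)$. Let $\tau'\in B_F$. By Proposition \ref{mean}, $F$ acts on $(\tau')^\flat$ and leaves $\gamma$ unchanged. On $[-M,0]$ the image has $k$ letters $2$ and $a((\tau')^\flat)$ letters $1$, one of which is at the origin. Since $\Delta a\ge-1$, all the other $1$s there precede the first $2$. So the image is $(F\tau')^\sharp$. This move is regular and has $\Delta a=-1$.

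Let $E$ be the event that the occupied sites on the interval of $\upsilon1$ are exactly those of $\upsilon1$. Take $M$ large enough that $[-M,0]$ contains this interval. If $\tau\in E$, then $\tau^\sharp$ is $\xi_0$ preceded by some $0$s and $1$s. The move of $G$ extends to a move into $\tau^\sharp$, which is still not regular. With $\varepsilon=c_GV(\xi_0')>0$, inequality \eqref{T} therefore gives
\[
\sum_{F\in\cP}c_F\sum_{\tau'\in B_F:\,F\tau'=\tau}v(s(\tau'))
+\varepsilon\,\one\{\tau\in E\}\le\kappa\sum_{s=0}^{g(\tau)}v(s)
\]
whenever $\tau^\sharp$ is defined. Multiply by $\nu[\tau]$, sum over $\tau$, and let $M\to\infty$. By monotone convergence the first term tends to $\kappa\sum_s\rho(1-\rho)^sv(s)$, which is finite. The right side is at most the same number, because $\nu(\eta(0)=1,\ g(\eta)\ge s)=\rho(1-\rho)^s$. So $\varepsilon\,\nu(E)\le0$, a contradiction. \qed

\subsection{Identification of the long range rules}

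\begin{propos}\label{isH}
Every pulling rule equals $H$, and every pushing rule equals $H^*$.
\end{propos}

\paragraph{\bf Proof}
By symmetry it suffices to treat $F\in\cP$. We show that $J_x^F\ge J_x^H$ for all $x<0$. Then \eqref{meaneq} and local constancy give equality. The currents at $x\ge0$ agree by Proposition \ref{mean}, and a rule is determined by its currents.

If $\eta$ has no particle in $(x,0]$, then $J^H_x(\eta)=-1\le J^F_x(\eta)$. Otherwise $\eta(z)=1$ for some $z\in(x,0]$, and $J^H_x(\eta)=0$. Take a core with $R>|x|$. Consider the word on $[-R-1,R]$ with $1$s at $-R-1$ and $z$, $2$s on $[-R,x]$, and holes elsewhere.

The move of $F$ from this word is not regular, so $\Delta a\ge0$. Site $-R-1$ stays occupied in the second marginal, so it must still carry a $1$. The other $1$ goes to the origin. Also $\Delta a^*\ge0$ by Proposition \ref{regular}, so by (C3) the $2$s still occupy $[-R,x]$. Thus the second marginal has $J_x^F=0$. By (C1), $J^F_x(\eta)\ge0$. \qed

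\section{TASEP}\label{stasep}

The measure $\mu$ is invariant for $H$ and for $H^*$. By linearity, it is invariant for the system which remains when these two rules are removed. So we may now assume that all rules are local, and Proposition \ref{flux} applies to this smaller system. By Proposition \ref{regular}, every move has $\Delta a\ge0$ and $\Delta a^*\ge0$.

Local rules are defined on all of $\cX$. We write $\one_{\le y}$, $\one_{<y}$ and $\one_{>y}$ for the configurations which occupy the corresponding half-lines, and call $\one_{\le y}$ a \emph{step}. For a rule $F$ put
\[
S_F=\{x:J^F_x\not\equiv0\},\qquad
N_F=\#\{\eta:\ \eta\text{ is not a step and }F\eta\text{ is a step}\}.
\]
Both are finite, since a constant word in the core is its own only preimage.

\begin{propos}\label{local}
Let $F$ be a local rule all of whose moves have $\Delta a\geq0$ and $\Delta a^*\ge0$.
\begin{itemize}
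\item[(i)] $F$ fixes every step, and it changes $\one_{>x}$ if and only if $x\in S_F$.
\item[(ii)] With $R=1+\min_\eta r_F(\eta)$, the interval $[-R,R]$ is a window for every configuration.
\item[(iii)] $N_F\ge|S_F|$. If equality holds, then $S_F$ contains no two consecutive integers and $F=\prod_{x\in S_F}A_x$.
\end{itemize}
\end{propos}

\paragraph{\bf Proof}
All words in this proof live on a sufficiently large interval. By (C3), $F$ fixes the words $2^i0^j$, so it fixes the steps. By (C1), $J_x$ is smallest at $\one_{\le x}$ and largest at $\one_{>x}$. Hence $J_x\ge0$ everywhere, and (i) follows.

Write $F\delta_z=\delta_{\phi(z)}$. Since currents are nonnegative, $\phi(z)\le z$. We claim that
\begin{gather}
x\in S_F\iff\phi(x+1)\le x,\label{l1}\\
F(\one_{<y}+\delta_z)=\one_{\le y}\quad\text{whenever }\phi(z)\le y<z.\label{l2}
\end{gather}
For \eqref{l1}, consider the word with holes up to $x$, a $1$ at $x+1$, and $2$s after it. Since $\Delta a\ge0$, the leftmost particle of $F\one_{>x}$ is at $\phi(x+1)$; now use (i). For \eqref{l2}, apply (C3) to the word with $2$s to the left of $y$, a $1$ at $z$, and holes elsewhere.

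By \eqref{l1}, \eqref{l2} and (C1),
\begin{equation}\label{l3}
J_x(\eta)\ge1\quad\text{whenever }x\in S_F,\ \eta(x)=0\text{ and }\eta(x+1)=1 .
\end{equation}
So if $x\in S_F$, every window contains $x$ or $x+1$. The rule changes only sites of such pairs $\{x,x+1\}$, and by (C2) it depends on no other sites. This gives (ii).

By \eqref{l2} and \eqref{l1}, $N_F\ge\sum_z(z-\phi(z))\ge|S_F|$. Suppose equality holds. Then $\phi(x+1)=x$ for $x\in S_F$, and the only configurations counted by $N_F$ are $\one_{<x}+\delta_{x+1}$ with $x\in S_F$. If $x$ and $x+1$ were both in $S_F$, then (R1) and conservation of particles would give
\[
F(\one_{<x}+\delta_{x+1}+\delta_{x+2})=\one_{\le x+1},
\]
which is impossible. So the pairs $\{x,x+1\}$, $x\in S_F$, are disjoint, and $F$ conserves the number of particles in each. It fixes $10$ there because $J_x\ge0$, and it turns $01$ into $10$ by \eqref{l3}. \qed

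\begin{propos}\label{isA}
Every local rule of the system is a translate of $A$.
\end{propos}

\paragraph{\bf Proof}
Take $R_F$ as in Proposition \ref{local}(ii). Then $\sum_Fc_FR_F<\infty$ by \eqref{mom}. We apply \eqref{fluxeq} to the word $\xi$ made of $l$ copies of $2^m0^m$. It has no $1$s, so all the weights equal $1$.

Suppose that $2R_F<m$, so that a translate of $[-R_F,R_F]$ meets at most two runs of $\xi$. At each of the $l$ interfaces $20$, the rule has $N_F$ moves into $\xi$ from other words. Among the translates of $[-R_F,R_F]$ which lie inside the word, exactly $|S_F|$ for each interface $02$ change $\xi$, and no others do. At most $m$ further translates are centred in the word. A rule with $2R_F\ge m$ contributes at most $2ml\,c_F$ to $e(\xi)$. Dividing \eqref{fluxeq} by $l$ and letting $l\to\infty$, we get
\[
\sum_{F:\,2R_F<m}c_F\big(N_F-|S_F|\big)\le2m\sum_{F:\,2R_F\ge m}c_F\le4\sum_{F:\,2R_F\ge m}c_FR_F .
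\]
The right side tends to $0$ as $m\to\infty$, and the terms on the left are nonnegative. So $N_F=|S_F|$ for every rule. By Proposition \ref{local}(iii), every rule is a product of TASEP jumps on disjoint pairs of sites.

It remains to see that each product has only one factor. Put $\bar\eta=\eta-\rho$. The image of $\nu$ under $F_x$ has density
\[
\prod_{y\in x+S_F}\big(1+\bar\eta(y)-\bar\eta(y+1)\big)
\]
with respect to $\nu$. Put $C_0=0$, and $C_d=\sum_Fc_F\,|S_F\cap(S_F+d)|$ for $d\ge1$. These sums are finite, and $C_1=0$.

Apply \eqref{inv} to the function $\bar\eta(0)\bar\eta(d)$ of the first marginal, with $d\ge1$. In the expansion of the product, only the monomial $\bar\eta(0)\bar\eta(d)$ contributes. It comes from two distinct factors. Their indices are $(0,d)$ or $(-1,d-1)$, with a plus sign, or $(-1,d)$ or $(0,d-1)$, with a minus sign. Hence
\[
2C_d-C_{d+1}-C_{d-1}=0\qquad\text{for all }d\ge1 .
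\]
Since $C_0=C_1=0$, all the $C_d$ vanish. So $|S_F|=1$ for every rule. \qed

\medskip
This completes the proof of Theorem \ref{main}.

\section{Other dynamics}\label{sother}

Since $H$ and $H^*$ have unbounded range, a system of bounded range which preserves some $\mu_{\rho^1,\rho^2}$ is the TASEP, run at a constant speed.

One class would not be enough in Theorem \ref{main}(i). Every translation-invariant exclusion process whose jump kernel has finite mean is a system in our sense, and preserves all the measures $\nu^\rho$. By the theorem, its basic coupling preserves $\mu_{\rho^1,\rho^2}$ only if all jumps are one step to the left. This contains the observation about the ASEP in \cite[Section 5]{FM05}.

In fact the one-class dynamics do not decide the question. Let $\Sigma$ exchange the contents of sites $0$ and $1$, and put $P=H\circ A$ and $Q=\Sigma\circ H$. Checking the four values of $(\eta(0),\eta(1))$ shows that the list $(P\eta,Q\eta,\eta)$ is always a rearrangement of $(A\eta,H\eta,H_1\eta)$. So the system with rules $P$ and $Q$, each of rate $1$, has the same one-class generator as the system with $A$ at rate $1$ and $H$ at rate $2$. The second system preserves every $\mu_{\rho^1,\rho^2}$. By Theorem \ref{main}, the first preserves none.

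It also matters that the two-class process is a coupling. We have $w(\tau0)=w(\tau)$, so replacing $022$ by $202$ does not change $W$. The dynamics which exchange these two patterns at equal rates are therefore reversible for every $\mu_{\rho^1,\rho^2}$. They do not come from a rule, because the jump rates of $\eta^2$ depend on $\eta^1$.

Some questions remain. Our argument does not cover discrete-time dynamics such as the sequential TASEPs of \cite{FM05,MS}, which change infinitely many sites in one step. Nor does it cover order-preserving Markov couplings, such as those studied in \cite{GS}, unless they come from a graphical construction. Finally, we do not know the corresponding classification for the ASEP measures of \cite{PEM,Martin}. A service may then go unused while customers are waiting, and the proof of Proposition \ref{weights} no longer applies.

\begin{thebibliography}{99}

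\bibitem{ANP} A. Aggarwal, M. Nicoletti and L. Petrov. Colored interacting particle systems on the ring: stationary measures from Yang-Baxter equation. arXiv:2309.11865.

\bibitem{AAV} G. Amir, O. Angel and B. Valk\'o. The TASEP speed process. \emph{Ann. Probab.} {\bf 39} (2011), 1205--1242.

\bibitem{Angel} O. Angel. The stationary measure of a 2-type totally asymmetric exclusion process. \emph{J. Combin. Theory Ser. A} {\bf 113} (2006), 625--635.

\bibitem{AK} A. Ayyer and A. Kuniba. Multispecies inhomogeneous $t$-PushTASEP from antisymmetric fusion. arXiv:2503.00829.

\bibitem{AM} A. Ayyer and J. B. Martin. The inhomogeneous multispecies PushTASEP: dynamics and symmetry. arXiv:2310.09740.

\bibitem{AMW} A. Ayyer, J. B. Martin and L. Williams. The inhomogeneous $t$-PushTASEP and Macdonald polynomials. arXiv:2403.10485.

\bibitem{DJLS} B. Derrida, S. A. Janowsky, J. L. Lebowitz and E. R. Speer. Exact solution of the totally asymmetric simple exclusion process: shock profiles. \emph{J. Statist. Phys.} {\bf 73} (1993), 813--842.

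\bibitem{FGS} L. Fajfrov\'a, T. Gobron and E. Saada. Invariant measures of mass migration processes. arXiv:1507.00778.

\bibitem{FFK} P. A. Ferrari, L. R. G. Fontes and Y. Kohayakawa. Invariant measures for a two-species asymmetric process. \emph{J. Statist. Phys.} {\bf 76} (1994), 1153--1177.

\bibitem{FM05} P. A. Ferrari and J. B. Martin. Multiclass processes, dual points and $M/M/1$ queues. arXiv:math-ph/0509045.

\bibitem{FM07} P. A. Ferrari and J. B. Martin. Stationary distributions of multi-type totally asymmetric exclusion processes. \emph{Ann. Probab.} {\bf 35} (2007), 807--832.

\bibitem{FreM} L. Fredes and J.-F. Marckert. Invariant measures of interacting particle systems: algebraic aspects. arXiv:1711.07713.

\bibitem{GS} T. Gobron and E. Saada. Coupling, attractiveness and hydrodynamics for conservative particle systems. arXiv:0903.0316.

\bibitem{L76} T. M. Liggett. Coupling the simple exclusion process. \emph{Ann. Probab.} {\bf 4} (1976), 339--356.

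\bibitem{L85} T. M. Liggett. \emph{Interacting Particle Systems}. Springer, New York, 1985.

\bibitem{Martin} J. B. Martin. Stationary distributions of the multi-type ASEP. arXiv:1810.10650.

\bibitem{MS} J. B. Martin and P. Schmidt. Multi-type TASEP in discrete time. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} {\bf 8} (2011), 303--333.

\bibitem{PEM} S. Prolhac, M. R. Evans and K. Mallick. The matrix product solution of the multispecies partially asymmetric exclusion process. \emph{J. Phys. A} {\bf 42} (2009), 165004.

\end{thebibliography}

\end{document}
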